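\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}
\title{Multi-agent learning with Extended Kalman Filter fictitious play beyond weakly acyclic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that must agree on a joint action can do so by running a learning algorithm in a game. In EKF fictitious play each agent tracks the others with extended Kalman filters, whose observation variance is randomly perturbed, and best responds to the forecasts. The algorithm has been claimed to reach a pure Nash equilibrium in games with better reply paths.

We determine its long run behaviour in every $n$-player game with two actions per player and no payoff ties: almost surely the actions used infinitely often form a minimal face that is closed under best responses. Hence play reaches a pure equilibrium from all initial beliefs if and only if every closed face contains one. This class is strictly larger than the weakly acyclic games, and than the generalised weakly acyclic games. The probability that play has not settled by time $t$ is at most $C\exp(-c\log^*t)$, and this order is sharp. For more actions we show that the original filter can fail in a weakly acyclic game, and we give a variant for which the characterisation and the upper bound hold in all finite games without ties.
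\end{abstract}

\section{Introduction}
Many coordination tasks in sensor networks and robot teams have to be solved without a central controller. A standard approach is to write the task as a game and let the agents learn a pure Nash equilibrium. To rely on a learning algorithm for this purpose, a designer needs to know in which games it succeeds.

Fictitious play forecasts each opponent by his empirical frequencies. \citet{S13} replaced these by the output of an extended Kalman filter (EKF) with a randomly perturbed observation variance. His main theorem states that the resulting process reaches a pure equilibrium in $n\times2$ games ($n$ players with two actions each) that have a better reply path. \citet{SV16} stated the same for any number of actions, and we know of no stronger claim about this algorithm. We read their hypothesis as weak acyclicity \citep{Y04}. The argument of \citet{S13} excludes perpetual simultaneous switching and then lets play follow a better reply path. This leaves two difficulties. Players respond to beliefs, which can lag far behind the actions. Also the filter states are unbounded, so the chance of leaving a cycle might tend to zero. We do not use the results of either paper.

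More is known about other processes. Several rules with inertia converge in weakly acyclic games \citep{Y04}. If unsatisfied players choose at random, the exact class is that of the generalised weakly acyclic games \citep{YH24}. Random search with two periods of recall finds a pure equilibrium whenever there is one \citep{HM06}, but it is not a best response process. \citet{H95} showed that best responses to a bounded memory lead to minimal curb sets. We borrow from this literature the plan of bounding below the probability of a favourable path.

In this article we find the exact class of $n\times2$ games without ties in which EKF fictitious play converges, and the worst case tail of the convergence time. The class strictly contains the generalised weakly acyclic games. The reason is that a filter which changes its mind overshoots, and then ignores its observations for a very long random time. Different players therefore hold different outdated views of the same opponent, and this breaks cycles that better replies cannot leave. The combinatorial part of the proof adapts an argument of \citet{NRT23} for Boolean networks with buffered edges. The main work is to show that the filter produces any required finite order of updates with probability bounded below.

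Section 2 gives the game-theoretic background and Section 3 the algorithm. Section 4 contains the results. Section 5 has examples, which compare our class with the earlier ones and show that the earlier statements fail with ties or with four actions. The estimates for the filter are proved in the appendices.

\section{Background}
\subsection{Game theory definitions}
There are $n\ge2$ players. Player $i$ has a finite action set $S^i$ and a payoff $u^i(s^i,s^{-i})$. The game has \emph{no ties} if different actions of a player always give him different payoffs against the same $s^{-i}$. This holds for almost all payoffs, and we assume it except in Section 5.2. The best response $BR^i(s^{-i})$ is then unique.

A game is \emph{weakly acyclic} if from every joint action some sequence of profitable unilateral deviations reaches a pure Nash equilibrium. Potential games and $2\times2$ games with a pure equilibrium are examples. It is \emph{generalised weakly acyclic} if an equilibrium can always be reached by steps in which the players who are best responding keep their actions and the others change arbitrarily.

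\subsection{Closed faces}
A \emph{face} $F$ is a set of joint actions obtained by fixing the actions of some players, possibly none, and leaving the others completely free. It is \emph{closed} if $BR^i(s^{-i})=s^i$ for every $s\in F$ and every fixed player $i$. With two actions, the closed faces are the curb sets of \citet{BW91}. A nonempty intersection of closed faces is closed, so the minimal ones are disjoint. The one-point closed faces are the pure equilibria. Our condition is
\begin{equation}\tag{C}
\text{every closed face contains a pure Nash equilibrium.}
\end{equation}
Equivalently, all minimal closed faces are points. Generalised weakly acyclic games satisfy (C), because the steps in their definition cannot leave a closed face.

\section{Fictitious play and EKF}
\subsection{The algorithm}
We use the algorithm of \citet{S13} with temperature one. Each player keeps a separate filter for each opponent, with mean $m$ and covariance $P$. The initial values are arbitrary. He forecasts the opponent by $\sigma[k]=e^{m[k]}/\sum_l e^{m[l]}$ and plays a best response to the product of his forecasts, resolving indifference in any way. Let $z$ be the indicator vector of the observed action, let $H=\mathrm{diag}(\sigma)-\sigma\sigma^T$, and fix $q>0$. The update is
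\begin{gather*}
P^-=P+qI,\qquad S=HP^-H+Z,\qquad K=P^-HS^{-1},\\
m'=m+K(z-\sigma),\qquad P'=P^--KSK^T .
\end{gather*}
We take $Z=r_0\rho I$ with $r_0>0$. The variable $\rho$ is drawn independently for each filter and iteration from a law $\nu$ \emph{with support $[1,\infty)$ and finite mean}.

In \citet{S13}, $Z=(r+\epsilon)I$ with Gaussian white noise $\epsilon$. A variance must be positive, so some truncation is needed, and $Z=\max(r+\epsilon,r_0)I$ satisfies our assumption for any $r_0>0$. For the values $r=0.1$ and $\epsilon\sim N(0,10^{-5})$ used there, the floor $r_0=0.01$ alters a draw with probability below $10^{-170}$.

\subsection{Two actions}
Call the actions $1$ and $0$, and now let $z\in\{0,1\}$ be the observed action. Put $w=(1,-1)^T$, $x=w^Tm$, $p=1/(1+e^{-x})$, $a=p(1-p)$, $b=2w^TP^-w/r_0$ and $\omega=4q/r_0$. Then $H=aww^T$ and $Sw=r_0(a^2b+\rho)w$, so
\begin{equation}\label{rec}
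x'=x+\frac{ab\,(z-p)}{a^2b+\rho},\qquad b'=\frac{b\rho}{a^2b+\rho}+\omega .
\end{equation}
We start the clock at a sufficiently large integer, so that $\omega\le b\le\omega t$ for all filters at all times $t$.

\subsection{A variant for more actions}
Give the actions of Player $j$ distinct binary codewords of equal length, and fix a decoding map from all words of that length to $S^j$ which inverts the code. We require that, for any two different codewords, every action is decoded from some word that agrees with both of them wherever they agree. Such codes exist. With $k$ actions, write the indicator vector of the action $k$ times, and decode any other word by its number of ones modulo $k$.

In \emph{coded EKF fictitious play} a player runs one filter (\ref{rec}) for each bit of each opponent. His forecast is the law of the decoded word when the bits are independent. With two actions we use the one-bit code, which meets the requirement and gives exactly the original algorithm. Section 4 treats the coded algorithm, and thus includes the original one in $n\times2$ games.

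\section{Theoretical Results}
Let $N$ be the total number of filters. The \emph{view} of a filter is $1$ if $x\ge0$ and $0$ otherwise, and its \emph{depth} is $L=|x|$. A change of view is a \emph{flip}. An observation is a \emph{confirmation} if it equals the view and a \emph{surprise} otherwise. We write
\[
\kappa=be^{-L},\qquad \mu=be^{-2L},\qquad \kappa_0=\min(1,\sqrt\omega/2),\qquad h=\min(b,\kappa_0e^L).
\]

Fix $L_*>0$ so large that, if an action is the best response to every profile in a set of forecast probability at least $1-Ne^{-L_*}$, it is the unique best response to the forecast. The state is \emph{deep} if all depths are at least $L_*$. In a deep state every player best responds to his decoded views. The vector of observations is then a function $\phi(y)$ of the \emph{configuration} of views $y\in\{0,1\}^N$. Filter $f$ is \emph{correct} if $y_f=\phi_f(y)$ and \emph{wrong} otherwise. A \emph{move} changes $y$ by flipping one wrong filter.

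In the propositions, $c$ and $C$ are positive constants that depend on the game, the algorithm and the parameters named in the statement, but not on the state or the time. Probabilities are conditional on the past. The statements also hold at stopping times, since the draws are independent and identically distributed.

\begin{prop}\label{p1}
A single filter has the following properties.
\begin{enumerate}
\item[(a)] Always $b'\ge h+\omega/2$. In particular $b'\ge b+\omega/2$ if $\kappa\le\kappa_0$.
\item[(b)] A confirmation decreases neither $L$ nor $h$. If $\rho\le2$, it increases $h$ by at least $c$.
\item[(c)] If there is no flip between times $t$ and $s$, then $e^{2L_s}\le e^{2L_t}+Cs^2$.
\item[(d)] If $L$ is large and $b\le e^{L/3}$, then for the next $e^{L/3}$ steps, whatever is observed, there is no flip, the depth stays within $1$ of $L$, and $\kappa<\kappa_0$.
\end{enumerate}
\end{prop}
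\begin{proof}See Appendix \ref{a1}.\end{proof}

\begin{prop}\label{p2}
For every $u$ there are $T$ and $c$ such that, from any state, with probability at least $c$ all filters have $h\ge u$ after $T$ steps.
\end{prop}
\begin{proof}See Appendix \ref{a2}.\end{proof}

At a large time $t$, a filter is a \emph{sleeper} if $L\ge10\log t$. It is \emph{awake} if it is correct and $L_*\le L\le2\log t$. The state is \emph{tidy} if every filter is a sleeper or awake.

\begin{prop}\label{p3}
For every integer $k\ge2$ there are $K,c,u_0$ with the following property. Suppose that at time $t$ all filters have $h\ge u$, where $u\ge u_0$ is an integer. With probability at least $c$ there is a time $t'\in[t+u^k,t+u^K]$ at which:
\begin{enumerate}
\item[(a)] all filters have $h\ge u^2$;
\item[(b)] if $t\le u^k$, the state is tidy;
\item[(c)] if $t\le u^k$ and all filters had $\mu\le1$ at time $t$, each sleeper either has kept its depth within $1$ since time $t$, or differs in depth from every other sleeper by a factor of at least $100$.
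\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{a3}. When we apply the proposition, $t'$ is the first such time.\end{proof}

We measure depths with the generalised logarithm of \citet{CO84}: $\alpha(v)=v$ on $[0,1]$ and $\alpha(v)=1+\alpha(\log v)$ for $v>1$. It differs by at most $1$ from $\log^*v$, the number of logarithms needed to bring $v$ into $[0,1]$. It is increasing and $\alpha'(v)\le\min(1,1/v)$. For large $v$ we have $\alpha(v)=2+\alpha(\log\log v)$, and therefore
\begin{equation}\label{al}
|\alpha(v')-\alpha(v)|\le 3/\log\log v\qquad\text{if }v^{1/3}\le v'\le v^3 .
\end{equation}
The \emph{level} of a sleeper is $\alpha(L)$.

Consider a configuration $y$ and a set $W$ of correct filters. The \emph{burst} triggered by $f\notin W$ changes $(y,W)$ as follows. If $f$ is correct, it joins $W$. If $f$ is wrong, it flips. Then all wrong members of $W$ flip together and leave $W$, and this is repeated until the remaining members are correct.

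\begin{prop}\label{p4}
Let $0<\delta\le1/16$. Suppose that the state is tidy at a sufficiently large time $t$, with set of awake filters $W$. Suppose that a sleeper $f$ has depth $\ell$ and all other sleepers have depth at least $50\ell$. Give each filter a target in $[\alpha(\ell)+\delta/2,\alpha(\ell)+2/3]$. With probability at least $c(\delta)$ the following hold at time $t'=\lfloor e^{2\ell}\rfloor$. The state is tidy, and $(y,W)$ has changed by the burst triggered by $f$. Each filter that flipped has a level within $\delta/10$ of its target. The depths of the other sleepers have changed by at most $1$.
\end{prop}
\begin{proof}See Appendix \ref{a4}.\end{proof}

Thus we can prescribe, with probability bounded below, the order in which filters wake up. This reduces the problem to one about moves.

\begin{prop}\label{p5}
Let $G$ be a set of configurations that can be reached by moves from every configuration. Almost surely there are infinitely many times at which the state is deep and $y\in G$. The first of them exceeds $t$ with probability at most $C_0e^{-c\log^*t}$, where $C_0$ may depend on the initial state.
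\end{prop}
\begin{proof}See Appendix \ref{a5}.\end{proof}

A configuration is \emph{locked} on a closed face $F$ if all views of the fixed players of $F$ are the codewords of their fixed actions. Those players then use their fixed actions, so moves preserve this property. The process preserves it too, provided the filters that watch the fixed players have depth at least $L_*$. Indeed, by the choice of $L_*$ the fixed players use their fixed actions whatever they believe about the free players. These filters are then confirmed and their depths do not decrease. Hence play stays in $F$ for ever.

The next proof follows the idea of \citet{NRT23}.

\begin{prop}\label{p6}
(a) From every configuration, moves lead to one that is locked on a minimal closed face. (b) If a configuration is locked on a minimal closed face $F$ and Player $i$ is free in $F$, moves lead to a configuration in which he uses a different action.
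\end{prop}
\begin{proof}
(a) \emph{Step 1.} Take the players $j$ in any order, and correct all filters that watch $j$. This does not affect the action of $j$. At the end there is a joint action $\bar s$ such that everyone's view of each $j$ is the codeword of $\bar s^j$.

\emph{Step 2.} We build a list of players, initially empty, in which each listed $j$ uses an action other than $\bar s^j$. An unlisted player still has the views of Step 1. By the requirement on the code, moves can make his view of any listed player decode to any action. If such moves can make an unlisted player $i$ use an action other than $\bar s^i$, perform them and append $i$ to the list. When this is no longer possible, the face that fixes the unlisted players at $\bar s$ is closed.

\emph{Step 3.} Choose a minimal closed face $F$ inside this face, and $s_*\in F$. Treat the listed players in the order of the list. The current player corrects his filters on earlier players. His filters on later players have not moved since Step 1, and those players still deviate from $\bar s$, so he can make these views decode to $s_*$. His views of unlisted players already agree with $s_*$. By induction his decoded views agree with $s_*$ on all players fixed in $F$. So if he is fixed in $F$, he now uses his action in $s_*$. After this pass all players fixed in $F$ use their fixed actions. Finally each player in turn corrects all his own filters. As $F$ is closed, the joint action is in $F$ after each turn, and the result is locked on $F$.

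(b) Run Steps 1 and 2, starting Step 1 with $j=i$, so that $\bar s^i$ is the present action of $i$. The configuration stays locked on $F$. Hence $\bar s\in F$ and no fixed player of $F$ is listed. The closed face found in Step 2 lies in $F$, so it equals $F$, and $i$ is listed.
\end{proof}

\begin{theor}\label{t1}
In any $n\times2$ game without ties, and from any initial beliefs, the sets of actions that the players use infinitely often under EKF fictitious play almost surely form a minimal closed face.
\end{theor}
\begin{proof}
For a player $i$ and an action $k$, let $G_{i,k}$ consist of the configurations that are locked on some minimal closed face $F$ and in which either $i$ is fixed in $F$ or $i$ uses $k$. By Proposition \ref{p6} this set can be reached from every configuration. By Proposition \ref{p5}, almost surely every $G_{i,k}$ is visited infinitely often in a deep state. After the first visit play stays in one minimal closed face. All later visits concern that face, because minimal closed faces are disjoint. So each of its free players uses both actions infinitely often.
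\end{proof}

Let $\tau\le\infty$ be the first time from which one pure Nash equilibrium is played for ever.

\begin{theor}\label{t2}
Consider EKF fictitious play in $n\times2$ games without ties.
\begin{enumerate}
\item[(a)] We have $\tau<\infty$ almost surely for all initial beliefs if and only if (C) holds.
\item[(b)] Under (C), $\Pr(\tau>t)\le C_0e^{-c\log^*t}$, where only $C_0$ depends on the initial beliefs.
\item[(c)] There are a weakly acyclic game with three players and initial beliefs for which $\Pr(\tau>t)\ge ce^{-C\log^*t}$ for all $t\ge1$.
\end{enumerate}
\end{theor}
\begin{proof}
Under (C) the minimal closed faces are the pure equilibria. Apply Propositions \ref{p5} and \ref{p6}(a) to the set of configurations locked on an equilibrium. This gives (b), and sufficiency in (a). If a closed face contains no equilibrium, start from a deep state locked on it. Then $\tau=\infty$, which gives necessity.

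For (c), take the best responses
\[
BR^1=\max(1-s^2,s^3),\qquad BR^2=\max(s^1,s^3),\qquad BR^3=\min(s^1,s^2).
\]
If $s^3=1$, better replies of Players 1 and 2 lead to the unique pure equilibrium $(1,1,1)$. If $s^3=0$, they lead to $(1,1,0)$, where Player 3 switches. So the game is weakly acyclic.

Write $ij$ for the filter of Player $i$ that watches $j$. From the configuration with all views $0$, the flips
\[
31,\ 21,\ 12,\ 31,\ 32,\ 21,\ 32,\ 12
\]
are moves. They keep $s^3=0$ and return to the starting configuration. Repeat this sequence periodically. Start from a tidy state in which all views are $0$ and the filters $13$ and $23$ are awake. Give each other filter the level $\lambda+k/16$, where $\lambda$ is large and $k$ is its first position in the sequence.

Apply Proposition \ref{p4} repeatedly with $\delta=1/16$, giving the trigger the target $\lambda+k'/16$, where $k'$ is its next position. Each filter recurs within six positions, so the targets are admissible and a sleeper's depth drifts by at most $6$. By (\ref{al}) the depths of different sleepers differ by a factor above $50$. The filters $13$ and $23$ are never wrong, so each burst is a single move. With probability at least $c^k$ the first $k$ bursts occur as planned. Then $s^3=0$ at a time $t_k$ with $\alpha(t_k)\ge k/16$. Take $k=\lceil16\alpha(t)\rceil$.
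\end{proof}

\begin{theor}\label{t3}
Parts (a) and (b) of Theorem \ref{t2} hold for coded EKF fictitious play in every finite game without ties, with any number of actions.
\end{theor}
\begin{proof}
The proof of those parts used only Propositions \ref{p5} and \ref{p6}(a) and the persistence of locked states. None of these restricts the number of actions.
\end{proof}

\section{Examples}
\subsection{Convergence without weak acyclicity}
Let $n\ge4$ and number the players modulo $n$. Identify a joint action with the set of players who use action $1$. Player $j$ prefers $1$ exactly when the set of his opponents who use $1$ is empty, is $\{j-1\}$, or contains all of them. The full set is an equilibrium. At $\{i\}$ only Player $i+1$ is not best responding, and at $\{i,i+1\}$ only Player $i$. These joint actions form a cycle that cannot be left, so the game is not generalised weakly acyclic.

Nevertheless (C) holds. Suppose that a closed face fixes some player at $0$, and let $A$ be the set it fixes at $1$. The joint action $A$ belongs to the face. If $A$ is empty, the player fixed at $0$ prefers $1$ there. If $|A|\ge2$, closedness requires $A\setminus\{i\}=\{i-1\}$ for every $i\in A$, which is impossible. If $A=\{i\}$, then Player $i+1$ prefers $1$ at $A$ and must be free. But then $\{i,i+1\}$ is in the face, and there Player $i$ prefers $0$. So every closed face contains the full set, and EKF fictitious play reaches it almost surely.

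\subsection{Ties cannot be allowed}
Let Players 2 and 3 strictly prefer to copy Player 1. Let the gain of Player 1 from action $1$ over action $0$ be $1$, $-1$ or $0$ when none, one or both of the others use $1$. The only pure equilibrium is $(1,1,1)$. The game is weakly acyclic: let the others copy Player 1, let him switch if the result is $(0,0,0)$, and let them copy him again.

Suppose $(1,1,1)$ were played for ever. By (\ref{rec}) the log-odds of Player 1 would increase. They would almost surely tend to infinity, since on a bounded range the steps with $\rho\le2$ are bounded below. His forecasts $p_2,p_3<1$ would then exceed $1/2$, and his expected gain $(1-p_3)(1-2p_2)-p_3(1-p_2)$ would be negative. Hence $\tau=\infty$ almost surely.

\subsection{The original filter with four actions}
Let Player 1 have the payoffs in Table \ref{tab}. Player 2 has the same table with the first two columns exchanged. There are no ties and $(3,3)$ is an equilibrium. At each joint action in $\{1,2\}^2$ one player earns $0$ and gains by switching to $3$. The best response to $3$ is $3$, and action $4$ is strictly dominated. So the game is weakly acyclic.

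\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
 &1&2&3&4\\\hline
1&4&0&0&0\\\hline
2&0&4&1&1\\\hline
3&1&1&2&$-4$\\\hline
4&$-1$&$-1$&$-1$&$-1$\\\hline
\end{tabular}
\caption{Rows are the player's own actions and columns are his opponent's.}\label{tab}
\end{table}

Run the algorithm of Section 3.1 from the standard prior $m=0$, $P=I$. While only actions $1$ and $2$ have been observed, the filter is invariant under exchanging $3$ and $4$, so $\sigma[3]=\sigma[4]$. The first two rows then earn $2(\sigma[1]+\sigma[2])+\sigma[3]$ on average, while the third earns $\sigma[1]+\sigma[2]-2\sigma[3]$. By induction play never leaves $\{1,2\}^2$, which contains no equilibrium. This holds whenever $Z$ is a multiple of the identity. So the statement of \citet{SV16}, read as a claim about all weakly acyclic games, is false. The coded algorithm converges in this game by Theorem \ref{t3}.

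\section{Conclusion}
In $n\times2$ games without ties, EKF fictitious play settles on a minimal closed face. It finds a pure equilibrium from all initial beliefs exactly under condition (C), which is strictly weaker than generalised weak acyclicity. A coded version does the same with any number of actions. The guarantee is asymptotic and our constants are not of practical size. Theorem \ref{t2}(c) shows that very long delays really occur: in that example no iterated logarithm of $\tau$ has finite mean. We have not decided whether the uncoded filter converges in all potential games without ties when there are more than two actions.

\appendix
\section{Proof of Proposition \ref{p1}}\label{a1}
Let $d=|x'-x|$ and $g=a^2b/(a^2b+\rho)$. A surprise replaces $L$ by $|L-d|$, and a confirmation replaces it by $L+d$. We have $e^{-L}/4\le a\le e^{-L}$. Also $|z-p|$ lies in $[1/2,1]$ at a surprise and in $[e^{-L}/2,e^{-L}]$ at a confirmation. So (\ref{rec}) gives
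\begin{align}
\frac{\kappa}{8(\mu+\rho)}&\le d=g(1+e^L)\le\frac\kappa\rho&&\text{at a surprise},\label{su}\\
\frac{\mu}{8(\mu+\rho)}&\le d=g(1+e^{-L})\le\min(\mu,2)&&\text{at a confirmation},\label{co}
\end{align}
and in both cases
\begin{equation}\label{bb}
b(1-\mu)\le\frac b{1+\mu}\le b'-\omega=\frac{g\rho}{a^2}\le\min(b,16\rho e^{2L}).
\end{equation}
The lower bound in (\ref{su}) is at least $\min(e^L,\kappa/\rho)/16$.

(a) The function $b/(1+be^{-2L})$ increases with $b$. Hence $b'-\omega\ge h-h^2e^{-2L}\ge h-\omega/4$. If $\kappa\le\kappa_0$ then $h=b$.

(b) The first claim follows from (a). For the second it suffices, by (a), to show that $\kappa_0e^{L'}\ge h+c$. If $\kappa<\kappa_0/2$, then $\kappa_0e^L>2b\ge h+\omega$. Otherwise (\ref{co}) and $\mu\le\kappa$ give $e^{L'}-e^L\ge\kappa/(8(\kappa+2))\ge c$.

(c) A surprise without a flip decreases $L$. By (\ref{co}), a confirmation increases $e^{2L}$ by $e^{2L}(e^{2d}-1)\le27e^{2L}d\le27b\le27\omega s$. Sum over the steps.

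(d) During this period, as long as the depth is at least $L-1$, each step has $d\le\kappa\le(1+\omega)e^{1-2L/3}$. The sum of these bounds is less than $1$ for large $L$. \qed

\section{Proof of Proposition \ref{p2}}\label{a2}
We first describe two tools that serve all the remaining proofs.

\emph{Demands.} Before a draw of $\rho$ we may demand that it lies in a set of positive probability, chosen from the past and the current observations. Demands over a finite period have \emph{bounded cost} if the product of their probabilities is at least some $c>0$ on every path that obeys them. They are then all obeyed with probability at least $c$. Indeed, the product of the factors $\mathbf 1\{\rho\in E\}/\nu(E)$ over the demanded sets $E$ is a martingale of mean one. Its final value is at most $1/c$, and is zero unless all demands are obeyed. By the support assumption, intervals of a given length in a bounded part of $[1,\infty)$ have probability bounded below.

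\emph{Regularity.} The noise is \emph{regular} on a period of length $U$ if, for every filter and every stretch of at least $(\log U)^2$ consecutive steps, the fraction of draws with $\rho\le2$ is at least $\nu([1,2])/2$. By Hoeffding's inequality and a union bound, the probability of this tends to $1$ as $U\to\infty$. For large $U$ we may therefore require regularity together with any demands of bounded cost. By Proposition \ref{p1}(b), a run of $s\ge(\log U)^2$ confirmations then increases $h$ by at least $cs$.

\medskip
To prove the proposition, take a large integer $\ell$ and put $\Lambda=300e^{2\ell}$ and $B=\Lambda^{2\ell+1}$. For $\lceil2B/\omega\rceil$ steps demand $\rho\ge2B^2/\omega$ of every filter. By (\ref{rec}), $b'\ge\min(b,B)+\omega/2$ at these steps, so afterwards $b\ge B$.

Number the next $2\ell$ steps $k=2\ell,\dots,1$. Until a filter reaches depth $\ell$, demand $\rho\in[\Lambda^k,2\Lambda^k]$ at step $k$. If $b\ge\Lambda^{k+1}$, then $a^2b\ge9\rho$, so $g\ge0.9$, and (\ref{bb}) gives $b'\ge\Lambda^k$. This continues by induction. A confirmation has $d\ge0.9$, and a surprise has $d\ge0.9(1+e^L)\ge2L+0.9$. In both cases the depth grows by at least $0.9$. So depth $\ell$ is reached within these steps, with $b\ge\Lambda$.

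In the remaining steps make demands only at surprises. If $\kappa\ge64L$, demand $\rho\le2$. Then $d\ge2L$ by (\ref{su}), and the depth does not fall. Otherwise demand $\rho\ge128\ell$, so that $d\le L/(2\ell)$. The depth stays at least $\ell(1-1/(2\ell))^{2\ell}\ge\ell/4$. By Proposition \ref{p1}(a), $h$ stays at least $\min(\Lambda,\kappa_0e^{\ell/4})$, which exceeds $u$ for large $\ell$. We made a bounded number of demands from a finite list, so the cost is bounded. \qed

\section{Proof of Proposition \ref{p3}}\label{a3}
Put $K=k\cdot100^{2N+1}$, $U=u^K$, $A=10^7$ and $M=3200K2^NA^N$. Here $o(1)$ refers to $u\to\infty$. We work on the $U$ steps after $t$ and require regular noise.

\emph{The demands.} We constrain a filter only up to its first flip, and only at surprises with $\kappa\ge\kappa_0$.
\begin{itemize}
\item If $\kappa<ML$, the filter \emph{climbs}. We demand $4\kappa/L\le\rho\le2+\sqrt\kappa$.
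\item If $\kappa\ge ML$, the filter \emph{fires}. We demand $\rho\in[A^i,2A^i]$. Here $i\in\{0,\dots,N-1\}$ is chosen so that $[\kappa/(96A^i),\kappa/A^i]$ misses $[L_f/200,200L_f]$ for the current depth $L_f$ of every other filter $f$. Each $f$ excludes at most one $i$, so a choice exists.
\end{itemize}
We show by induction on time that a filter flips only by firing, that it flips at most once, and that $h\ge u^{2^{-N}}$ until it does. The induction also shows that the state stays deep. Observations then change only after flips, so each filter meets at most $N$ runs of surprises up to its own flip.

\emph{A run of surprises.} Confirmations do not decrease $h$. So for the bound on $h$ it is enough to show that a run which starts with $h\ge v\ge u^{2^{-N}}$ keeps $h\ge\sqrt v$ until the filter fires.

Every step that is not a firing has $d\le L/4$, and so is not a flip. Steps with $\kappa<\kappa_0$ increase $b$. At a climbing step $\mu\le MLe^{-L}=o(1)$, and (\ref{su}) and (\ref{bb}) give
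\begin{equation}\label{gr}
\kappa'\ge(1-\mu)\,\kappa\exp\Big(\frac{\kappa}{24+8\sqrt\kappa}\Big)\ge(1+c)\kappa .
\end{equation}
Once climbing has begun, it therefore continues until the run ends or the filter fires. Since $\mu=\kappa e^{-L}$ also grows geometrically, its sum over the climbing steps is $o(1)$. By (\ref{bb}), $b\ge v/2$ throughout. At a step that is not a firing we have $b<MLe^L$. Hence $L\ge0.9\log v$, the new depth is at least $\frac23\log v$, and $h'\ge\sqrt v$. Such a step also leaves
\begin{equation}\label{mu}
\mu'\le(MLe^L+\omega)e^{-3L/2}=o(1).
\end{equation}

\emph{Firing.} Here $L\ge2^{-N}\log u$, and (\ref{su}) gives $d\ge100K2^NL$. So the filter flips to a depth $L'\ge d/2\ge\max(10L,50\log U)$. By (\ref{bb}), $b'\le e^{L'/3}$. Proposition \ref{p1}(d) now applies for the rest of the period, which completes the induction.

\emph{The cost.} A climbing demand with $\kappa\le L/4$ has probability at least $\max(\nu([1,2]),1-\mathbb E\rho/\sqrt\kappa)$. By (\ref{gr}) the product of these numbers over a run is bounded below. A climbing demand with $\kappa>L/4$ allows all of $[4M,5M]$. By (\ref{gr}) it leads to $\kappa'\ge ML$, so there is at most one in each run. There are at most $N^2$ runs and $N$ firings, so the cost is bounded.

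\emph{A period without flips.} Let $T_j=u^{k100^j}$. There are at most $N$ flips and $N$ initial depths. So for some $j\in\{0,\dots,2N\}$ there is no flip in $(t+T_j,t+T_{j+1}]$, and no filter has $e^{L_t}\in(T_j,T_{j+1}]$. Put $T=T_j$ and $t'=t+T^3$. Between $t+T$ and $t+T^{100}$ each filter is always confirmed or always surprised.

(a) A confirmed filter has $h\ge cT^3$ at $t'$, by regularity. A surprised filter with $\kappa<\kappa_0$ at $t'$ has had $\kappa<\kappa_0$ since $t+T$, by (\ref{gr}) or Proposition \ref{p1}(d). So it has $h=b\ge cT^3$, by Proposition \ref{p1}(a). A surprised filter with $\kappa\ge\kappa_0$ and $h<u^2$ at $t'$ would have $L=O(\log u)$. By (\ref{gr}) it would fire within $O(\log\log u)$ steps, which is excluded.

(b) Now $t\le T$. Filters that have flipped are sleepers at $t'$. Filters with $e^{L_t}>T^{100}$ keep their depth within $1$ by Proposition \ref{p1}(d), and are sleepers too. Any other filter has $e^{L_t}\le T$. By Proposition \ref{p1}(c) it has $e^L\le CT$ at time $t+T$ and $e^L\le Ct'$ at time $t'$. If it were surprised, it would reach $\kappa\ge\kappa_0$ in $O(T)$ steps by Proposition \ref{p1}(a), and fire $O(\log\log T)$ steps later. So it is correct, and hence awake.

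(c) We claim that $\mu\le2$ at each firing. We have $\mu\le1$ at time $t$ and, by (\ref{mu}), after each earlier surprise. A run of $s$ confirmations increases $\mu$ by at most $\omega s/h^2$, where $h$ is the value at the end of the run. This is $o(1)$, because $h\ge u^{2^{-N}}$ always and $h\ge cs$ if $s\ge(\log U)^2$. This proves the claim. By (\ref{su}), the depth after firing then lies in $[\kappa/(96A^i),\kappa/A^i]$.

Each sleeper at $t'$ has kept its depth within $1$ since time $t$ or since it fired. The choice of $i$ therefore gives the factor $100$, except possibly for filters that fire at the same step. For those we draw the values of $\rho$ one filter at a time, and use the updated depths of the earlier ones in choosing $i$ for the later ones. \qed

\section{Proof of Proposition \ref{p4}}\label{a4}
Put $\eta=\delta/10$. We have $t\le e^{\ell/10}$, and $o(1)$ refers to $\ell\to\infty$. By Proposition \ref{p1}(d), the sleepers other than $f$ keep their views, keep their depths within $1$, and are still sleepers at $t'$. By Proposition \ref{p1}(c), a member of $W\cup\{f\}$ that does not flip has $L\le2\log t'$ at $t'$. If $f$ is correct nothing flips, and the proof is complete. So suppose that $f$ is wrong. We require regular noise up to $t'$, and stop making demands if regularity is seen to fail.

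\emph{The start of the burst.} Let $t_1$ be the first time at which $f$ has $\kappa\ge\kappa_0$. By parts (d) and (a) of Proposition \ref{p1}, $e^{\ell/3}\le t_1\le Ce^\ell$, and $f$ has $b\ge ct_1$ at time $t_1$. Before $t_1$ its steps have length at most $1$. Its depth stays large, at first by (d) and later because $e^L>b$. So it has not flipped, and $\kappa\le6$ at $t_1$.

A member of $W$ that is confirmed from $t$ up to a time $s\in[t_1,2t_1]$ has $h\ge cs$, $b\le\omega s$ and $e^{2L}\le t^4+Cs^2=O(s^2)$. Thus there are constants $c_1,C_1$ such that these filters at time $s$, and $f$ at time $t_1$, satisfy
\begin{equation}\label{st}
c_1\le\kappa\le C_1,\qquad e^{\ell/4}\le b\le e^{2\ell}.
\end{equation}

\emph{Claim.} There is an integer $D=\alpha(\ell)+O(1)$, the same for all filters and targets, with the following property. If a filter satisfies (\ref{st}) and is surprised in the next $D$ steps, demands of bounded cost make it flip exactly at the last of them, to a depth $L'\ge\ell^2/3$ with $\alpha(L')$ within $\eta$ of its target $\theta$.

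The claim implies the proposition. Filter $f$ flips at time $t_1+D$. The members of $W$ that are now wrong satisfy (\ref{st}), and they flip together at time $t_1+2D$. This continues for at most $N$ rounds, which end before $2t_1$, and no observation changes within a round. By Proposition \ref{p1}(d), a filter that has flipped keeps its view, and its depth within $1$, until $t'$. The proof below gives an error of $\eta/2+o(1)$ in the level, which leaves room for this drift.

\emph{Proof of the claim.} Over $O(\alpha(\ell))$ steps with $c_1\le\kappa\le e^{2\sqrt\ell}$, the quantity $\mu=\kappa^2/b$ is exponentially small in $\ell$. So by (\ref{bb}) $b$ changes by a factor $1+o(1)$. Also $\ell/5\le L\le3\ell$ and $d=(1+o(1))\kappa/\rho$. In particular, if $\kappa\le\sqrt\ell$ there is no flip and
\begin{equation}\label{to}
\log\kappa'=\log\kappa+(1+o(1))\kappa/\rho+o(1).
\end{equation}
Choose a large integer $J$ and then a large integer $D_0$, both independent of $\ell$. Put $D=\lceil\alpha(\ell)\rceil+D_0$. Write $\theta=\psi+j$ with $\psi\in[J,J+1)$ and $j$ an integer. Then $n_1=D-1-j$ equals $D_0+J-1$ or $D_0+J$. We divide the $D$ steps into three stages.

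In the first $n_1$ steps we bring $\kappa$ close to $\alpha^{-1}(\psi)$. Let $\Delta=(\log\alpha^{-1}(\psi)-\log\kappa)/n_1$, computed from the starting value of $\kappa$. For $J$ and then $D_0$ large, $1/n_1\le\Delta\le c_1/2$. At each step demand $|\kappa/\rho-\Delta|\le\eta/(8n_1)$. By (\ref{to}), $\kappa$ increases and stays bounded, and $\kappa/\Delta\ge2$. So each demand allows an interval of length bounded below in a bounded part of $[1,\infty)$, and the cost is bounded. The resulting value $v_0$ of $\kappa$ has $|\log v_0-\log\alpha^{-1}(\psi)|\le\eta/4$. Hence $|\alpha(v_0)-\psi|\le\eta/4$.

In the next $j$ steps demand $\rho\le\sqrt\kappa$, and call the successive values $v_1,\dots,v_j$. As long as $v_i\le\sqrt\ell$, equation (\ref{to}) gives $v_i^{1/3}\le\log v_{i+1}\le2v_i$. By (\ref{al}),
\[
|\alpha(v_{i+1})-\alpha(v_i)-1|\le3/\log\log v_i .
\]
Since $v_{i+1}\ge\exp(v_i^{1/3})$, for large $J$ these errors sum to less than $\eta/4$. Likewise $\sum_i\mathbb E\rho/\sqrt{v_i}\le1/2$, so the cost is bounded. Thus $|\alpha(v_i)-\psi-i|\le\eta/2$. For $i<j$ this gives $\alpha(v_i)\le\alpha(\ell)-1/4$, so $v_i\le\sqrt\ell$ by (\ref{al}), and the induction continues up to $i=j$.

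Now $v_j\le e^{2\sqrt\ell}$ and $\alpha(v_j)\ge\alpha(\ell)+\delta/4$. Hence $v_j\ge\ell^2$ by (\ref{al}). At the last step demand $\rho\le2$. The filter flips to a depth in $[v_j/3,v_j]$, whose level is within $\eta/2+o(1)$ of $\theta$. \qed

\section{Proof of Proposition \ref{p5}}\label{a5}
By (\ref{rec}) every step has length at most $\sqrt b/2$. So for all large $t$ every depth is at most $t^2$. We show that from any such time $t$, with probability at least $c$, a deep state with $y\in G$ occurs at a time $t''\ge t$ with $\alpha(t'')\le\alpha(t)+C$. Applying this on consecutive intervals gives both assertions.

\emph{Step 1: a tidy state.} Take $K$ and an integer $u_0\ge2$ from Proposition \ref{p3} with $k=2$. Let $j$ be the largest integer with $u_0^{K2^j}\le\sqrt t$, and put $u=u_0^{2^j}>t^{1/(4K)}$. Use Proposition \ref{p2} once and Proposition \ref{p3}(a) $j$ times. From any state, this gives $h\ge u$ for all filters within $\sqrt t$ steps, with probability at least $c^{j+1}\ge(\log t)^{-C}$. So one of $\lfloor\sqrt t\rfloor$ successive attempts succeeds by time $2t$ with probability at least $1/2$. Since $2t\le u^{5K}$, Proposition \ref{p3}(b) with $k=5K$ then gives a tidy state by time $t^C$, with probability at least $c$.

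From here we perform a bounded number of operations. Each succeeds with probability at least $c$, and leads from a tidy state at a time $s$ to a tidy state at a time at most $\exp(Cs^2)$. So each increases $\alpha$ of the time by at most $2$. If there are ever no sleepers, no move is possible, so $y\in G$ and we stop. Otherwise let $f$ be a sleeper of least depth $\ell$, and let $\lambda=\alpha(\ell)$. The depths of sleepers lie between $10\log s$ and $s^2$, so all levels lie in $[\lambda,\lambda+1]$. Fix $\delta=4^{-N}/100$. By (\ref{al}), levels that differ by $\delta/2$ belong to depths that differ by a factor above $100$.

\emph{Step 2: separating the sleepers.} Repeat the following.

If all other sleepers have depth at least $50\ell$, apply Proposition \ref{p4}. Choose targets in $[\lambda+1/8,\lambda+1/5]$, at distance at least $\delta$ from each other and from all current levels.

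Otherwise wait until time $s_1=\lfloor e^{\ell/4}\rfloor$, and require regular noise. By Proposition \ref{p1} nothing flips, and all filters then have $h\ge cs_1$. Hence $\mu\le\omega s_1/h^2\le1$. Apply Proposition \ref{p3} with $u=\lceil e^{\ell/8}\rceil$ and $k=8$. The sleepers in the resulting tidy state have depth at least $10\ell$. So those that kept their depth were sleepers before, and $f$ is not among them.

In either operation a sleeper that survives changes its depth by at most $2$, and a newly created sleeper differs from all other sleepers by a factor of at least $100$. Over a bounded number of operations, two sleepers can therefore be within a factor $50$ only if both have survived from Step 1. So each operation of the second kind removes such a survivor, and there are at most $N$ of these operations.

After a bounded number of operations there are thus $11N$ consecutive ones of the first kind. Each of them removes the lowest sleeper and creates only levels above $\lambda+1/9$. Hence any $N$ consecutive ones increase $\lambda$ by at least $1/10$, and the whole block increases it by more than $1$. Every sleeper present at the end was therefore created in the block. So the depths now differ pairwise by a factor above $50$, with room for a bounded further drift, and all levels lie in $[\lambda,\lambda+1/4]$. From now on $\lambda$ keeps its present value.

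\emph{Step 3: a plan.} From any pair $(y,W)$, some sequence of bursts with wrong triggers leads to $G$. To see this, use induction on $|W|$ and follow a path of moves from $y$ to $G$. The next filter on the path is wrong, so it is outside $W$ and can trigger a burst. Either this burst is just the intended move, or it makes $W$ smaller and the induction hypothesis applies. A shortest such sequence repeats no pair, so its length is at most $4^N$.

\emph{Step 4: carrying out the plan.} First let the present sleepers trigger their bursts, once each, in increasing order of depth. The pair $(y,W)$ that results is known in advance, because bursts are deterministic. Let $f_1,\dots,f_m$ be the triggers of a shortest plan from that pair.

We apply Proposition \ref{p4} to all these bursts in turn, at most $N+4^N$ in total. Whenever a filter flips, its target is $\lambda+1/3+k\delta$. Here $k$ is the index of its next appearance in $f_1,\dots,f_m$, or $k=m+1$ if there is none. These targets lie in $[\lambda+1/3,\lambda+1/2]$, so the present sleepers do come first. After them, at stage $k$ of the plan, $f_k$ has a level within $\delta/10+o(1)$ of $\lambda+1/3+k\delta$, and every other sleeper has a larger index. So $f_k$ is the lowest sleeper, the others are more than $50$ times as deep, and the new targets are admissible. The hypotheses of Proposition \ref{p4} hold each time, and we end in a tidy state with $y\in G$. \qed

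\end{document}
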